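# Behavioral pricing of swing options on large trees: martingales in the strike and an optimal iteration bound

Claude

*Autonomous unpublished manuscript*

**Abstract** A higher strike price can harm the seller of a swing option, because it changes the buyer's behavior. The set of acceptable strikes therefore has gaps. We ask how irregular this set, and the search for its smallest element, can become as the scenario tree grows. The buyer is risk neutral and breaks ties monotonically. The seller holds a linear portfolio and uses the average value-at-risk at level $\alpha$. Apart from strike payments and forecast errors, the buyer's profit, *viewed as a process indexed by the strike*, turns out to be a sum of martingales, one per exercise right, or an average of such sums. Consider $T$ dates, $r$ rights, a second-moment price scale $s$ and a tolerance $\varepsilon rs$ with $\varepsilon\le1$. Both the number of gaps deeper than the tolerance and the number of seller's problems solved by the algorithm of Gross and Pflug are

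$$O\big(\alpha^{-1}\min\{\varepsilon^{-2},\ (T/r)^{1/3}\varepsilon^{-4/3},\ T^{1/2}\varepsilon^{-1}\}\big),$$

whatever the number of scenarios and the portfolio. For $r\le T/4$, $\alpha\le1/2$ and $\varepsilon\le10^{-4}$ this order is attained. In that range, no method which accesses the portfolio only through optimal values and multipliers has a better worst-case order.

## 1 Introduction

### 1.1 Swing options and their behavioral price

An energy swing option lets its holder decide from day to day how much to buy at a fixed strike price $k$, within bounds on the daily and the total amount. The behavioral approach [5, 7, 11] looks for the smallest strike at which the seller's hedged position is acceptable, given that the buyer reacts optimally. This is a bilevel program, with the buyer at the *lower level* [LL] and the seller at the *upper level* [UL].

### 1.2 The effect of the size of the tree

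Gross and Pflug [5] observed that the seller's acceptability $\Phi(k)$ is not monotone and that the acceptable strikes can form a disconnected set. They proposed a Newton-type algorithm and proved its finiteness by counting the linear pieces of $\Phi$. That count depends on the tree. General theory gives no comfort either, since bilevel pricing with a single price is NP-hard [12].

Yet the example in [5] needs only four [UL] solutions, and the authors suspect that $\Phi$ becomes smoother for large problems. This raises the question treated here: *is there a limit, valid on every tree, to the number of substantial gaps and to the number of iterations, and what is it?*

### 1.3 Related work

For one exercise right, Bank and El Karoui [1] and El Karoui and Meziou [3] represent the optimal stopping times for all strikes by a single index process. Our decomposition is a multiple-exercise counterpart of the Max-Plus martingale of [3]. One martingale per right also appears in dual bounds for multiple stopping [8], but there the strike is fixed.

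Monotonicity of the exercise policy is an instance of lattice programming [13], and the reduction to integer volumes is related to the bang-bang theorem of [2]. The factor $T^{1/2}$ is that of the maximal variation of a martingale [9]. We know of no earlier bound on the gaps or the iterations that is independent of the tree.

### 1.4 Contribution and structure of the article

Write the tolerance as $err=\varepsilon rs$, with $r$ and $s$ as defined in Sect. 2, and put

$$N=\frac1\alpha\min\Big\{\frac{8}{\varepsilon^{2}},\ \frac{4\,(T/r)^{1/3}}{\varepsilon^{4/3}},\ \frac{2\sqrt T}{\varepsilon}\Big\}.\tag{1}$$

For the model of Sect. 2, which has a risk neutral buyer and monotone tie-breaking, we prove the following.

- There are at most $N$ gaps deeper than $err$, and the algorithm of [5] solves at most $N+2$ [UL] problems (Propositions 5 and 6).
- On a grid of $n$ strikes of width at most $2s$, a certified bisection needs only $O((N+1)\log n)$ [LL] solutions (Proposition 7).
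- For $r\le T/4$, $\alpha\le1/2$ and $\varepsilon\le10^{-4}$, the order $N$ is attained, and the algorithm of [5] is optimal in its number of [UL] solutions up to an absolute constant (Proposition 10).

Up to constants, the middle term of (1) is the smallest when $1/(r\sqrt T)\le\varepsilon\le\sqrt{r/T}$. If the rights cover a fixed fraction of the dates, the bound is thus $O(\alpha^{-1}\varepsilon^{-4/3})$.

Section 2 states the model, Sect. 3 proves the upper bounds and Sect. 4 constructs the worst-case instances.

## 2 The behavioral pricing problem

### 2.1 Preliminaries: trees and prices

We work on a finite scenario tree with positive scenario probabilities and filtration $\mathcal F_0,\dots,\mathcal F_T$. The spot prices are $S_1,\dots,S_T$. Unless indicated otherwise, $t$ runs over the decision dates $0,\dots,T-1$. Let

$$F_t=\mathbb E[S_{t+1}\mid\mathcal F_t],\qquad e_{t+1}=S_{t+1}-F_t$$

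be the day-ahead forecast and its error. Fix a constant $c$ and put

$$\sigma_F^2=\mathbb E\max_t(F_t-c)^2,\qquad \sigma_e^2=\sum_t\mathbb E\,e_{t+1}^2 .$$

A *price scale* is any $s>0$ with $s^2\ge4(\sigma_F^2+\sigma_e^2)$.

If prices are known one day ahead, the length of their range is a price scale. If they form a martingale, $s^2=20\operatorname{Var}S_T$ will do, by Doob's inequality. In general $s$ may grow with the horizon, but it involves the tree only through these second moments.

### 2.2 The buyer's problem

Choose the unit of energy so that the daily order lies in $[y^{(l)},y^{(l)}+1]$, where $y^{(l)}\ge0$. A *strategy* is an adapted process $u_t\in[0,1]$ whose cumulative sums $Q_t=u_0+\dots+u_t$ satisfy $L\le Q_{T-1}\le U$. Here $0\le L\le U\le T$. We call $r=\lceil U\rceil$ the *number of rights* and assume $r\ge1$. The [LL] problem is to maximize

$$J_k(u)=\mathbb E\sum_tu_t(F_t-k).$$

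An *exercise rule* selects an optimal strategy $u(k)$ for every real $k$, in such a way that each $Q_t(k)$ is nonincreasing in $k$. This requirement only concerns ties, as the following standard argument shows.

**Proposition 1** *For every $k$ there is an optimal strategy with pointwise smallest $Q$. These strategies form an exercise rule, the* latest rule, *which is a right-continuous step function of $k$. If the [LL] solution is unique for all but finitely many $k$, as in [5, Remark 4], then every selection of optimal strategies is an exercise rule.*

*Proof* Identify strategies with their cumulative sums. Let $Q,Q'$ be optimal at $k\le k'$ and let $D=(Q'-Q)^+$. The maximum $Q+D$ and the minimum $Q'-D$ are strategies, and

$$[J_k(Q+D)-J_k(Q)]+[J_{k'}(Q'-D)-J_{k'}(Q')]=(k'-k)\,\mathbb ED_{T-1}\ge0 .$$

Neither bracket is positive. So the maximum is optimal at $k$ and the minimum is optimal at $k'$.

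Taking $k=k'$ shows that the optimal face has a least element, which is a vertex. Taking $k<k'$ shows that this vertex is nonincreasing in $k$. Its right limit at $k$ is optimal at $k$ and not larger, hence equal to it. Finally, if some strike between $k$ and $k'$ has a unique solution $Q''$, the same argument gives $Q\ge Q''\ge Q'$. □

From now on an exercise rule is fixed. The buyer's profit and total volume are

$$X(k)=\sum_t\big(y^{(l)}+u_t(k)\big)(S_{t+1}-k),\qquad Y(k)=Ty^{(l)}+Q_{T-1}(k).$$

Our main object is the change of profit which is not explained by higher payments:

$$\Delta(k,k')=X(k')-X(k)+\int_k^{k'}Y(x)\,dx,\qquad k\le k'.$$

The base load $y^{(l)}$ cancels in $\Delta$.

### 2.3 The seller's problem

A *density* is a random variable $Z$ with $0\le Z\le1/\alpha$ and $\mathbb EZ=1$. Recall that $AV@R_\alpha(V)$ is the minimum of $\mathbb E[ZV]$ over all densities. The seller's portfolio pays $\Pi x$, where $\Pi$ is a matrix and $x$ ranges over a fixed polyhedron $\mathcal P$. The acceptability of a liability $X$ is

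$$\Psi(X)=\max_{x\in\mathcal P}AV@R_\alpha(\Pi x-X),$$

which we assume finite. Put $\Phi(k)=\Psi(X(k))$. A strike is *acceptable* if $\Phi(k)\ge\rho$.

A *[UL] solution* at $X$ returns $\Psi(X)$ and a *multiplier*, that is, a density $Z$ with

$$\Psi(X')\le\Psi(X)+\mathbb E[Z(X-X')]\quad\text{for all }X'.\tag{2}$$

The multipliers are the optimal dual variables of the scenario constraints in the seller's linear program, divided by the scenario probabilities [5, Proposition 1].

### 2.4 The Newton-type algorithm

The algorithm of [5] starts at a strike $k_1$. In iteration $i$ it solves the [UL] problem at $k_i$ and obtains a multiplier $Z_i$. It stops if $\Phi(k_i)\ge\rho-err$. Otherwise it scans the [LL] solutions upwards to find

$$k_{i+1}=\min\{k\ge k_i:\hat\Phi_i(k)\ge\rho\},\qquad \hat\Phi_i(k)=\Phi(k_i)+\mathbb E[Z_i(X(k_i)-X(k))].$$

Under the latest rule the minimum exists whenever the set is nonempty. By (2), $\hat\Phi_i\ge\Phi$, so no acceptable strike is skipped. The output is therefore an *$err$-solution*: a strike $k\ge k_1$ with $\Phi(k)\ge\rho-err$ such that no strike in $[k_1,k)$ is acceptable.

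## 3 Bounds which hold on every tree

### 3.1 Martingales in the strike

As the strike rises, each right is postponed to later and later dates and may finally be abandoned. We show that the rights can be labeled so that every single postponement is a fair bet. The date $T$ stands for "not used".

**Proposition 2** *Let $L,U$ be integers and let the exercise rule take values in $\{0,1\}$. For $j=1,\dots,U$ there are random variables $K_j$ and stopping times $\tau_j(k)\le T$, nondecreasing in $k$, with the following properties. Put $M_j(t)=\mathbb E[K_j\mid\mathcal F_t]$ and $R_j(k)=M_j(\tau_j(k))$.*

*(a) $u_t(k)=\#\{j:\tau_j(k)=t\}$ for $t<T$.*

*(b) $R_j(k)=F_{\tau_j(k)}$ if $\tau_j(k)<T$. Otherwise $R_j(k)=K_j$, and $K_j$ is the strike at which right $j$ was abandoned.*

*(c) $\Delta(k,k')=\sum_j\big(R_j(k')-R_j(k)\big)+\sum_t\big(u_t(k')-u_t(k)\big)e_{t+1}$.*

*(d) $\sum_j\mathbb E(K_j-c)^2\le2U\sigma_F^2$.*

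*In particular, each $R_j(k)$ is a martingale in $k$ for the filtration $\mathcal F_{\tau_j(k)}$.*

*Proof* By monotonicity, the rule takes finitely many values $u^0,\dots,u^\mu$ on consecutive intervals. At the common endpoint $\kappa_l$ of two neighboring intervals, both $u^{l-1}$ and $u^l$ are optimal.

A binary strategy can be *truncated* to total $L$ by canceling all purchases after the $L$-th. It can be *completed* to total $U$ by buying on every date once the number of unused rights equals the number of remaining dates. Either operation changes at most $U-L$ purchases. Considering very low and very high strikes, we see that $u^0$ has total $U$ and $u^\mu$ has total $L$ in every scenario. Among the strategies with these respective totals they are optimal for all $k$, since $k$ then only shifts the objective.

*Step 1: a fair exchange.* Fix $l$. The difference $D=Q^{l-1}-Q^l$ is a nonnegative walk with $D_{-1}=0$ and steps $0,\pm1$. For an upward step at date $t$, let $t'$ be the first later date with $D_{t'}<D_t$, and let $t'=T$ if there is none. Every downward step is matched in this way with exactly one upward step.

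Fix a node at date $t$ where $D$ steps up. On its subtree, $t'$ is a stopping time. On that subtree, modify $u^{l-1}$ by moving the purchase from $t$ to $t'$, and modify $u^l$ by moving the purchase from $t'$ to $t$. Both results are strategies: a total changes only where $t'=T$, and there $D_{T-1}\ge1$. The two changes of $J_{\kappa_l}$ are opposite and neither is positive. Hence, at this node,

$$F_t-\kappa_l=\mathbb E\big[(F_{t'}-\kappa_l)\mathbf 1_{\{t'<T\}}\mid\mathcal F_t\big].\tag{3}$$

*Step 2: the labeling.* Let $\tau_j^0$ be the $j$-th purchase date of $u^0$. If $\tau_j^{l-1}=t<T$ and $u^l_t=0$, put $\tau_j^l=t'$. Otherwise put $\tau_j^l=\tau_j^{l-1}$. These are stopping times, and by the matching those below $T$ list the purchase dates of $u^l$ without repetition.

Let $a_j=\kappa_l$ for the first $l$ with $\tau_j^l=T$, and $a_j=\infty$ if there is none. Exactly $L$ of the $a_j$ are infinite. Put $R_j^l=F_{\tau_j^l}$ if $\tau^l_j<T$, and $R_j^l=a_j$ otherwise. By (3),

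$$\mathbb E[R_j^l\mid\mathcal F_{\tau_j^{l-1}}]=R_j^{l-1}.$$

Put $K_j=R_j^\mu$, and $\tau_j(k)=\tau_j^l$ when $u(k)=u^l$. Then (a) and (b) hold.

We have $a_j\ge k$ if $\tau_j(k)<T$, and $a_j\le k$ otherwise. Therefore

$$\sum_tu_t(k)(F_t-k)=\sum_j\big(R_j(k)-\min(k,a_j)\big),\qquad Q_{T-1}(k)=\#\{j:a_j>k\},\tag{4}$$

the latter for all but finitely many $k$. This gives (c).

*Step 3: second moments.* Take expectations in (4), and compare $u(k)$ with its truncation and with its completion. We obtain

$$\mathbb E\sum_{a_j<\infty}(K_j-k)^+=J_k(u(k))-J_k(u^\mu)\le(U-L)\,\mathbb E\max_t(F_t-k)^+,$$

$$\mathbb E\sum_{a_j<\infty}(k-K_j)^+=J_k(u(k))-J_k(u^0)\le(U-L)\,\mathbb E\max_t(k-F_t)^+.$$

Integrating the first line over $k>c$ and the second over $k<c$ yields

$$\mathbb E\sum_{a_j<\infty}(K_j-c)^2\le2(U-L)\sigma_F^2.$$

The other $L$ values $K_j$ are forecasts $F_t$, and they contribute at most $L\sigma_F^2$. □

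### 3.2 Variation of the buyer's profit

We return to real bounds $L,U$ and an arbitrary exercise rule. For $k\le k'$ put $D_t=Q_t(k)-Q_t(k')$, $D_{-1}=0$ and $\varphi(x)=(x-k)(x-k')$. Define the interval functions

$$A=\mathbb E\sum_tD_t,\qquad w=\mathbb E\sum_t(D_t+D_{t-1})\,e_{t+1}^2,$$

$$\bar v=\mathbb E\sum_t\big(u_t(k')-u_t(k)\big)\varphi(F_t),\qquad v=\bar v+\mathbb E\int_k^{k'}\varphi'(x)\,Q_{T-1}(x)\,dx .$$

Throughout, $p\in\{1,4/3,2\}$. We put

$$f_1(\omega,A)=(\omega A)^{1/2},\qquad f_{4/3}(\omega,A)=(2\omega^2A)^{1/3},\qquad f_2(\omega,A)=r\omega .$$

These functions are nondecreasing, concave and positively homogeneous, hence superadditive.

**Proposition 3** *The functions $A,w,v$ are nonnegative and additive over adjacent intervals. They satisfy*

$$A\le rT,\qquad 2(v+w)\le rs^2,\qquad 0\le\bar v-v\le\tfrac14(k'-k)^2\,\mathbb ED_{T-1},\tag{5}$$

$$\mathbb E|\Delta(k,k')|^p\le f_p(2v+2w,A).\tag{6}$$

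*Moreover, there is a deterministic function $q^\circ$ such that $\Theta=\int_{\mathbb R}|Q_{T-1}(x)-q^\circ(x)|\,dx$ satisfies $\mathbb E\Theta^2\le(rs)^2$.*

*Proof* The claims about $A$, the additivity of $w$ and the bounds $0\le w\le2r\sigma_e^2$ follow from $0\le D_t\le r$.

*Step 1: the binary case.* Assume the hypotheses of Proposition 2. The $D_{T-1}$ rights with $\tau_j(k)<T=\tau_j(k')$ have $a_j\in[k,k']$. By (4), the sum of $\varphi(a_j)$ over these rights equals $\int_k^{k'}\varphi'Q_{T-1}$. This proves the last part of (5). It also shows that

$$v=\sum_j\mathbb E\big[\varphi(R_j(k'))-\varphi(R_j(k))\big]=\sum_j\mathbb E\big(R_j(k')-R_j(k)\big)^2,$$

where the second equality uses the martingale property. So $v$ is nonnegative, additive and at most $\sum_j\operatorname{Var}K_j\le2r\sigma_F^2$. This completes (5).

The first sum in Proposition 2(c) is the terminal value of the martingale $V$ with $V_0=0$ and

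$$V_{t+1}-V_t=\sum_j\mathbf 1_{\{\tau_j(k)\le t<\tau_j(k')\}}\big(M_j(t+1)-M_j(t)\big).$$

Exactly $D_t$ of the indicators equal one. We use a standard weighting device for martingales (cf. [4]). Let $H_t=\max(1,D_0,\dots,D_t)$ and $H_{-1}=1$. As $H_t$ is $\mathcal F_t$-measurable and nondecreasing, the Cauchy–Schwarz inequality gives

$$\mathbb E\frac{V_{t+1}^2}{H_t}\le\mathbb E\frac{V_t^2}{H_{t-1}}+\mathbb E\sum_j\mathbf 1_{\{\tau_j(k)\le t<\tau_j(k')\}}\big(M_j(t+1)-M_j(t)\big)^2 .$$

Summing over $t$ yields $\mathbb E[V_T^2/H_{T-1}]\le v$. The second sum in Proposition 2(c) has orthogonal terms, so its second moment is at most $w$. Hence

$$\mathbb E[\Delta^2/H_{T-1}]\le2v+2w .$$

Let $h=\max_tD_t$. Since $\Delta=0$ where $h=0$, we have $|\Delta|^p=(\Delta^2/H_{T-1})^{p/2}h^{p/2}$. The walk $D$ visits each of the levels $1,\dots,h$. Therefore

$$h\le r,\qquad h\le\sum_tD_t,\qquad h^2\le2\sum_tD_t .$$

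By Hölder's inequality, these three bounds give (6) for $p=2$, $p=1$ and $p=4/3$, respectively.

Finally, let $q^\circ(x)=U$ for $x<c$ and $q^\circ(x)=L$ otherwise. By (4), $\Theta=\sum_{a_j<\infty}|K_j-c|$. Thus $\mathbb E\Theta^2\le2U^2\sigma_F^2\le(rs)^2$.

*Step 2: the general case.* For $\theta\in[0,1)$ put

$$Q_t^\theta(k)=\lfloor Q_t(k)+\theta\rfloor,\qquad L^\theta=\lfloor L+\theta\rfloor,\qquad U^\theta=\lfloor U+\theta\rfloor\le r.$$

Then $Q^\theta(k)$ is a binary strategy for the bounds $L^\theta,U^\theta$, and it is nonincreasing in $k$. Averaging over $\theta$ returns $Q(k)$, $L$ and $U$.

Each $Q^\theta(k)$ is optimal. Indeed, for fixed $k$ the rounded data are right-continuous step functions of $\theta$. If $Q^\theta(k)$ could be improved for one $\theta$, it could be improved on an interval of $\theta$'s, and averaging would improve $Q(k)$.

So Step 1 applies for every $\theta$. The quantities $\Delta,A,w,\bar v,v$ and $D_t$ are the averages of their rounded versions, and we let $q^\circ$ be the corresponding average. All claims now follow by linearity and Jensen's inequality. □

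Put

$$C_1=\sqrt T,\qquad C_{4/3}=(2T/r)^{1/3},\qquad C_2=1.$$

Then $C_p\ge1$, $f_p(rs^2,rT)=C_p(rs)^p$ and $N=\min_p2^{2p-1}C_p/(\alpha\varepsilon^p)$.

**Proposition 4** *For any nonoverlapping intervals $[k_i,k_i']$,*

$$\sum_i\mathbb E|\Delta(k_i,k_i')|^p\le C_p\,(rs)^p .$$

*Proof* Add the inequalities (6), and use the superadditivity of $f_p$ together with (5). □

*Remark 1* The exponent $4/3$ has a simple origin. To have $h$ rights in transit at the same date, the buyer must give up an area of order $h^2$ under the curve $t\mapsto Q_t$. Only the area $rT$ is available in total.

### 3.3 Gaps of the [UL] feasible region

A *gap* is a maximal interval of unacceptable strikes which lies to the right of some acceptable strike. Its *depth* is the supremum of $\rho-\Phi$ over the gap.

**Proposition 5** *For $k\le k'$,*

$$\Phi(k)-\Phi(k')\le\big(\mathbb E|\Delta(k,k')|^p/\alpha\big)^{1/p}.\tag{7}$$

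*There are at most $N$ gaps deeper than $err$.*

*Proof* Let $Z$ be a multiplier at $X(k')$. By (2) and $Y\ge0$,

$$\Phi(k)-\Phi(k')\le\mathbb E[Z(X(k')-X(k))]\le\mathbb E[Z\Delta]\le\big(\mathbb E[Z|\Delta|^p]\big)^{1/p}.$$

This gives (7). From $m$ gaps deeper than $err$ we obtain $m$ nonoverlapping intervals $[k,k']$ with $\Phi(k)-\Phi(k')>err$. By (7) and Proposition 4, $m\le C_p/(\alpha\varepsilon^p)$ for each $p$, so $m\le N$. □

### 3.4 The number of iterations

**Proposition 6** *Let $k_1<\dots<k_m$ satisfy $\Phi(k_i)<\rho-err$ and $\hat\Phi_i(k_{i+1})\ge\rho$ for all $i<m$. Then $m\le N+2$. In particular, the Newton-type algorithm solves at most $N+2$ [UL] problems, for any starting value and any choice of multipliers.*

*Proof* Write $X_i=X(k_i)$ and let $i\le m-2$. By (2) at $X_{i+1}$,

$$err<\hat\Phi_i(k_{i+1})-\Phi(k_{i+1})\le\mathbb E\big[(Z_{i+1}-Z_i)(X_{i+1}-X_i)\big].$$

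Up to a deterministic constant, $X_{i+1}-X_i$ equals $\Delta_i-\Theta_i$, where

$$\Delta_i=\Delta(k_i,k_{i+1}),\qquad\Theta_i=\int_{k_i}^{k_{i+1}}\big(Q_{T-1}(x)-q^\circ(x)\big)\,dx .$$

The variable $Z_{i+1}-Z_i$ has mean zero, so the constant drops out. Its modulus is at most $1/\alpha$ and has mean at most $2$. Hölder's inequality therefore gives

$$err^{\,p}<\frac{2^{p-1}}\alpha\,\mathbb E|\Delta_i-\Theta_i|^p\le\frac{2^{2p-2}}\alpha\big(\mathbb E|\Delta_i|^p+\mathbb E|\Theta_i|^p\big).$$

We have $\sum_i\mathbb E|\Theta_i|^p\le\mathbb E\Theta^p\le C_p(rs)^p$. Summing over $i$ and using Proposition 4, we get $m-2\le2^{2p-1}C_p/(\alpha\varepsilon^p)$ for each $p$. □

### 3.5 Replacing the inner loop by a certificate

The scan for $k_{i+1}$ may require many [LL] solutions. In [5] it is shortened by a heuristic, at the cost of the convergence guarantee. Proposition 3 offers a safe alternative, because $\bar v$, $w$ and $A$ depend only on the [LL] solutions at the two ends of an interval.

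Let $p$ attain the minimum in $N$. Call $[k,k']$ *certified* if

$$f_p(2\bar v+2w,A)\le\alpha\,err^{\,p}.$$

Intervals of length zero are certified. By Proposition 3 and (7), a certified interval satisfies

$$\Phi(x)\le\Phi(x')+err\quad\text{whenever }k\le x\le x'\le k'.\tag{8}$$

Suppose that strikes are restricted to a grid of $n\ge2$ ticks, and write $k^\pm$ for the neighbors of a tick $k$.

**Table 1** Certified bisection

| Step | Operation |
|---|---|
| 1 | Let $k$ be the smallest tick. |
| 2 | By bisection, find a tick $k'\ge k$ such that $[k,k']$ is certified and either $k'$ is the last tick or $[k,k'^+]$ is not certified. |
| 3 | If $\Phi(k')<\rho-err$, set $k=k'^+$ and go to step 2. If no tick is left, report that none is acceptable. |
| 4 | Otherwise, find by bisection a tick $x\in[k,k']$ with $\Phi(x)\ge\rho-err$ and either $x=k$ or $\Phi(x^-)<\rho-err$. Return $x$. |

Neither bisection needs monotonicity. Each maintains one endpoint which passes its test and one, possibly fictitious, which fails it.

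**Proposition 7** *Let the grid lie in an interval of length $2s$. The algorithm in Table 1 returns a tick $x$ with $\Phi(x)\ge\rho-err$ below which no tick is acceptable, or it reports correctly that no tick is acceptable. It uses at most $(N+2)(1+\lceil\log_2n\rceil)$ [LL] solutions and $N+1+\lceil\log_2n\rceil$ [UL] solutions.*

*Proof* Correctness follows from (8). Every round except the last produces an uncertified interval $[k,k'^+]$, and these intervals do not overlap. By (5), their values of $2\bar v+2w$ add up to at most $rs^2+2rs^2\le4rs^2$. Hence their number is at most

$$\frac{f_p(4rs^2,rT)}{\alpha\,err^{\,p}}=\frac{2^pC_p}{\alpha\varepsilon^p}\le N.$$

A round takes at most $1+\lceil\log_2n\rceil$ [LL] solutions and one [UL] solution. Step 4 takes at most $\lceil\log_2n\rceil$ of each. □

## 4 Worst-case instances

In this section $y^{(l)}=L=0$, the bound $U=r\le T/4$ is an integer, and $\alpha\le1/2$. We first list exercise plans whose payoffs a risk averse seller can tell apart. We then build a tree on which the buyer runs through these plans as the strike rises.

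The construction depends on positive integers $b,G,B,n$ with

$$Gb\le U,\qquad G\le B,\qquad Bb\le T/4,\qquad n\ge1/(4\alpha).\tag{9}$$

### 4.1 A family of exercise plans

Cut the dates $1,\dots,T_0$ into a block $0$ of $U-Gb$ dates, followed by blocks $1,\dots,2G+B$ of $b$ dates each. Then $T_0+U\le T$. Let $l(t)$ be the block of date $t$.

Every *plan* buys on block $0$ and on $G$ further blocks:

- The *initial plan* uses blocks $1,\dots,G$.
- For $1\le g\le G$ and $1\le h\le B$, *plan $(g,h)$* uses blocks $1,\dots,g-1$, block $G+h$ and the last $G-g$ blocks.
- The *final plan* uses the last $G$ blocks.

Order the plans as

$$\text{initial},\ (G,1),\dots,(G,B),\ (G-1,1),\dots,(1,B),\ \text{final}.$$

Along this order, purchases are only postponed.

Each scenario belongs to one of $n$ equally likely *classes*. A *state* consists of a class $C$ and a pair $(g,h)$. It assigns plan $(g,h)$ to class $C$, the final plan to the earlier classes and the initial plan to the later ones. Number the $m=nGB$ states first by class and then by the order of plans. Within each class, purchases are then only postponed as the state increases.

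Independently of the class, let $W_0=1/2,W_1,W_2,\dots$ be a symmetric random walk stopped at $0$ and $1$, with step size

$$\gamma=\frac1{2\lceil\sqrt{6B}\,\rceil}\ge\frac1{8\sqrt B}.$$

The payoff of a plan $u$ is $P(u)=\sum_tu_t(1/2+W_{l(t)})$, which has mean $U$. Let $P^i$ be the payoff in state $i$.

**Proposition 8** *There are densities $Z_1,\dots,Z_m$, depending only on the class and the walk, such that*

$$\mathbb E[Z_i(P^i-P^j)]\ge\delta:=\frac{b}{384\,\alpha n\sqrt B}\qquad\text{for all }j\ne i.$$

*Proof* By Chebyshev's inequality, the walk is stopped within $3B$ steps with probability at most $12B\gamma^2\le1/2$. Thus, for $1\le l\le2G+B$, the variable

$$\eta_l=\gamma\,\frac{W_l-W_{l-1}}{\mathbb E(W_l-W_{l-1})^2}$$

satisfies $|\eta_l|\le2$, $\mathbb E\eta_l=0$ and $\mathbb E[\eta_lW_{l'}]=\gamma\mathbf 1_{\{l\le l'\}}$.

Put $\chi_0=0$ and $\chi_l=\eta_l-\eta_{l+1}$ for $1\le l\le G+B$. Then $\mathbb E[\chi_lW_{l'}]=\gamma\mathbf 1_{\{l=l'\}}$ for $l\ge1$. For the state $i=(C,g,h)$ let

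$$\zeta=\tfrac1{12}(\chi_{g-1}-\chi_g+\chi_{G+h})\in[-1,1].$$

If $o_l$ indicates that the plan $u$ uses block $l$, with $o_0=1$, then

$$\mathbb E[\zeta P(u)]=\frac{b\gamma}{12}\big(o_{g-1}-o_g+o_{G+h}-\mathbf 1_{\{g=1\}}\big).$$

The sum $o_{g-1}-o_g+o_{G+h}$ equals $2$ for plan $(g,h)$ and is at most $1$ for every other plan. Define

$$Z_i=1+\frac1{4\alpha}\Big(\mathbf 1_C\,(1+\zeta)-\frac1n\Big).$$

This is a density, by (9) and $\alpha\le1/2$. A state $j\ne i$ assigns a different plan to class $C$, and all plans have the same mean payoff. Hence $\mathbb E[Z_i(P^i-P^j)]\ge b\gamma/(48\alpha n)\ge\delta$. □

### 4.2 A tree on which the buyer follows the plans

**Proposition 9** *There are a tree carrying the class and the walk, with prices $S_{t+1}=F_t\in[0,3]$, and adjacent intervals $I_i=[k_i,k_{i+1})$, $i=1,\dots,m$, such that the latest rule satisfies*

$$\mathbb E|X(k)-P^i|<\alpha\delta/8\qquad\text{for all }k\in I_i.$$

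*Proof* Let $0<\lambda\le1/(2T+2m)$ and $k_i=1/2+(i-1)\lambda$. For each class, each $1\le t<T_0$ and each $1\le q\le U$, define a threshold $\kappa_{t,q}$. It equals $k_i$ for the first state $i$ in which the plan of that class has at least $q$ rights left after date $t$. It equals $1$ if there is no such state. The numbers

$$\beta_{t,q}=\frac{1-\kappa_{t,q}}{2-\kappa_{t,q}}\in[0,1]$$

are nonincreasing in $q$.

*The tree.* The class is revealed at date $1$, and $W_l$ at the first date of block $l$. In addition, at most one *warning* arrives. For each $1\le t<T_0$, it arrives between dates $t$ and $t+1$ with probability $\lambda$. It carries a number in $\{0,\dots,U\}$, which is at least $q$ with conditional probability $\beta_{t,q}$, given the class and $t$. Warnings are independent of the walk, which continues to be observed after a warning.

Let $\pi_t=1-(t-1)\lambda\ge1/2$ be the probability of no warning before date $t$. The prices are as follows.

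- $F_t=1+W_{l(t)}/\pi_t$ for $1\le t\le T_0$, as long as there has been no warning.
- $F_t=2$ on the $q$ dates following a warning with number $q$.
- $F_t=0$ in all other cases.

*The buyer's response.* Let $0<k<1$ and fix a class. The buyer never buys at price $0$. With $z$ rights left, a warning with number $q$ yields the profit $(2-k)\min(z,q)$.

Let $z_t$ be the amount of rights left after date $t$ if there has been no warning. It is a function of the walk up to that date, and $z_0=U$. Split it into the parts $z_{t,q}=\min\{1,(z_t-q+1)^+\}$, $1\le q\le U$. With $g_t=W_{l(t)}+\pi_t(1-k)>0$, the expected profit is

$$\mathbb E\sum_{t=1}^{T_0}(z_{t-1}-z_t)g_t+\lambda(2-k)\,\mathbb E\sum_{t=1}^{T_0-1}\sum_q\beta_{t,q}z_{t,q}.$$

Sum by parts and use $\mathbb E[z_t(g_{t+1}-g_t)]=-\lambda(1-k)\,\mathbb Ez_t$. The expected profit becomes

$$U\,\mathbb Eg_1-\mathbb E[z_{T_0}g_{T_0}]+\lambda\,\mathbb E\sum_{t=1}^{T_0-1}\sum_q\frac{k-\kappa_{t,q}}{2-\kappa_{t,q}}\,z_{t,q}.$$

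For $k\in I_i$, the plan of state $i$ has $z_{T_0}=0$ and $z_{t,q}=\mathbf 1_{\{\kappa_{t,q}\le k\}}$. It maximizes every term, and no optimal strategy keeps more rights. So the latest rule follows this plan until a warning arrives.

Without a warning, $|X(k)-P^i|\le U(m+2T)\lambda$. A warning has probability at most $T\lambda$, and $|X(k)-P^i|\le5U$ always. Since $\delta$ does not depend on $\lambda$, a sufficiently small $\lambda$ proves the claim. □

### 4.3 The lower bound

On this tree $s=3$ is a price scale, so $err=3U\varepsilon$. We take $\rho=0$ and the latest rule.

**Proposition 10** *There is an absolute constant $c_0>0$ with the following property. Let $1\le U\le T/4$ be an integer, $\alpha\le1/2$ and $0<\varepsilon\le10^{-4}$. Then there are a tree as above and $m\ge c_0N$ adjacent intervals $I_1,\dots,I_m$ such that for every $\mathcal G\subseteq\{1,\dots,m\}$ some linear portfolio gives*

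$$\Phi>err\ \text{ on }I_i\text{ for }i\in\mathcal G,\qquad\Phi<-err\ \text{ on }I_i\text{ for }i\notin\mathcal G.$$

*These portfolios have the following further properties.*

*(a) One of them produces at least $\lfloor m/2\rfloor$ gaps deeper than $err$.*

*(b) For one of them, the Newton-type algorithm started at $k_1$ solves exactly $m$ [UL] problems.*

*(c) Consider any method, possibly randomized, which knows all data except the portfolio and requests at most $q$ [UL] solutions at liabilities of its choice. For a suitable choice of multipliers and one of the portfolios with $|\mathcal G|=1$, it returns an $err$-solution with probability at most $(q+1)/m$.*

*Proof* Put $\bar\varepsilon=10^4\varepsilon\le1$ and $T'=T/4$. Choose the parameters from Table 2.

**Table 2** Parameters of the construction

| Range | $b$ | $G$ | $B$ | $n$ | $\alpha m$ is at least |
|---|---|---|---|---|---|
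| $\bar\varepsilon^2\ge U/T'$ | $U$ | $1$ | $\lfloor\bar\varepsilon^{-2}\rfloor$ | $\lfloor1/\alpha\rfloor$ | $\bar\varepsilon^{-2}/4$ |
| $1/(U^2T')\le\bar\varepsilon^2<U/T'$ | $\lceil(\bar\varepsilon^2U^2T')^{1/3}\rceil$ | $\lfloor U/b\rfloor$ | $\lfloor T'/b\rfloor$ | $\lfloor1/\alpha\rfloor$ | $(T'/U)^{1/3}\bar\varepsilon^{-4/3}/32$ |
| $\bar\varepsilon^2<1/(U^2T')$ | $1$ | $U$ | $\lfloor T'\rfloor$ | $\lfloor1/(\alpha\bar\varepsilon U\sqrt{T'})\rfloor$ | $\sqrt{T'}\,\bar\varepsilon^{-1}/4$ |

The last column uses $\lfloor x\rfloor\ge x/2$ and $\lceil x\rceil\le2x$ for $x\ge1$. It shows that $m\ge c_0N$. In each row, (9) holds and $b/(\alpha n\sqrt B)\ge\bar\varepsilon U$. Consequently $\delta/8\ge err$.

Let $\ell_i=\mathbb E[Z_iP^i]+\delta/4$ for $i\in\mathcal G$, and $\ell_i=\mathbb E[Z_iP^i]-\delta/4$ otherwise. The seller may choose any payoff vector $x$ with $\mathbb E[Z_ix]\le\ell_i$ for all $i$. For such $x$ we have $AV@R_\alpha(x-X)\le\ell_i-\mathbb E[Z_iX]$ for every $i$. The smallest of these bounds is attained by $x=X+\text{const}$. Hence

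$$\Psi(X)=\min_i\big(\ell_i-\mathbb E[Z_iX]\big).\tag{10}$$

Let $k\in I_i$ and $X=X(k)$. By Proposition 9 and $Z_i\le1/\alpha$, the $i$-th term of (10) differs from $\pm\delta/4$ by less than $\delta/8$. By Propositions 8 and 9, every other term exceeds $\delta-\delta/4-\delta/8=5\delta/8$. So the $i$-th term is the only minimal one, and the claimed pattern of $\Phi$ follows.

(a) Let $\mathcal G$ consist of the odd indices.

(b) Let $\mathcal G=\{m\}$. At $k_i$ the multiplier is unique and equals $Z_i$, so $\hat\Phi_i$ is the $i$-th term of (10). For $i<m$ this term is negative on $I_i$ and positive on $I_{i+1}$. The iterates are therefore $k_1,\dots,k_m$.

(c) We argue as is usual for minima of affine functions [10]. Answer each request with the value (10) and the density of the smallest minimizing index. Passing from $\mathcal G=\emptyset$ to $\mathcal G=\{j\}$ only raises the $j$-th term, so it changes no answer whose index differs from $j$.

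Fix the random choices of the method and run it on $\mathcal G=\emptyset$. It sees at most $q$ indices, and its output lies in at most one interval. For each of the at least $m-q-1$ remaining indices $j$, the run on $\{j\}$ is identical and its output is not in $I_j$. But the only $err$-solution for $\{j\}$ is $k_j$. Averaging over $j$ and over the random choices proves the claim. □

### 4.4 Conclusion

A higher strike makes the buyer pay more and also accept a series of fair bets. The bets cause the gaps in the acceptable set, and their total variance is limited by the price process. Hence the number of substantial gaps and of Newton-type iterations is bounded by (1), however finely the tree branches. In the range of Proposition 10 this bound has the right order.

The constants have not been optimized, and (1) is far above the four iterations seen in [5]. Our worst-case seller has access to a rich hedging market, and the correct order for a seller with only a few instruments remains open. Risk averse buyers are not covered, nor are the market depth constraints of [5, Remark 5], which couple the two levels beyond the payoff.
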